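# GLOBAL MINIMIZATION FOR REDESCENDING *M*-ESTIMATES: WHICH MONOTONICITY CONDITIONS ARE NEEDED?

Claude

*Autonomous unpublished manuscript*

The classical theory of *M*-estimates of scatter asks that the weight function $u(s)$ be nonincreasing and that $su(s)$ be nondecreasing. We separate these conditions, for losses of at least logarithmic growth with $0<u(0)<\infty$. When the location is known, and under mild regularity assumptions, either condition alone allows the global minimum to be approximated in polynomial time, whereas the problem is NP-hard if both fail. When the location is unknown, suppose that $u$ is nonincreasing, is Lipschitz near 0 and decays no faster than $1/s$. For every sample of more than $p$ points in general position in $\mathbb R^p$, the estimate is then unique, and the minimum can be approximated in polynomial time, for all tuning constants above a multiple of $p$ except a set of logarithmic measure $O(1/p)$. The exceptional set cannot be dispensed with.

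*Key words and phrases.* Redescending *M*-estimate, global minimum, submodularity, NP-hardness, tuning constant.

**1. Introduction.** A redescending *M*-estimate is defined as the global minimum of an objective function, but it is computed by a local search. If there is only one stationary point, the distinction is harmless. If there are many, it is natural to ask whether the estimate can be found at all in a reasonable time. This paper examines how the answer depends on the weight function.

Let $\mathbf y_1,\dots,\mathbf y_n\in\mathbb R^p$, write "ave" for an average over $i$, and let $\mathscr P_p$ be the cone of positive definite symmetric matrices of order $p$. The estimates to be studied minimize

$$L_c(\boldsymbol\mu,\Sigma)=c\operatorname{ave}\big[\rho\{(\mathbf y_i-\boldsymbol\mu)'\Sigma^{-1}(\mathbf y_i-\boldsymbol\mu)\}\big]+\log|\Sigma|,\qquad \rho(s)=\int_0^s u(t)\,dt, \tag{1.1}$$

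over $\boldsymbol\mu\in\mathbb R^p$ and $\Sigma\in\mathscr P_p$, where $c>0$ is a tuning constant. This is $2/n$ times the objective function of Kent and Tyler (1991), whose $\rho$ is our $c\rho/2$. We always assume that $u$ is nonnegative, right continuous and locally bounded, and that

$$u(0)>0,\qquad a_0=\liminf_{s\to\infty}\rho(s)/\log s>0. \tag{1.2}$$

The number $ca_0\le\infty$ is what Kent and Tyler call the sill. The theory that goes back to Maronna (1976) rests on two conditions.

CONDITION M$_1$. The function $u(s)$ is nonincreasing.

CONDITION M$_2$. The function $\psi(s)=su(s)$ is nondecreasing.

For known location and continuous $u$, Kent and Tyler (1991) showed that iterative reweighting finds the global minimum under M$_1$ and a strict form of M$_2$. Under M$_1$ alone their Theorem 2.4 gives convergence to some stationary point, and Arslan (2004) showed that the iteration is a descent method. Condition M$_2$ was later recognized as geodesic convexity; see Zhang, Wiesel and Greco (2013) and Dümbgen, Pauly and Schweizer (2015). All the guarantees of global convergence known to us require it. This includes the log-nonexpansive weights of Sra and Hosseini (2015), which satisfy M$_2$, and the recent results of Yi and Tyler (2026). Without M$_2$, uniqueness has been obtained for special populations by Tatsuoka and Tyler (2000) and Kent and Tyler (2001). Hardness is known for combinatorial estimates such as the minimum covariance determinant [Bernholt and Fischer (2004)].

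We show that for known location M$_1$ alone makes the global minimum accessible in polynomial time, although there may be exponentially many local minima. Conversely, every continuous weight function which violates both conditions gives an NP-hard problem. Here "polynomial" refers to the length of the input, the tuning constant, the reciprocal of the tolerance and a bound on the logarithms of the Mahalanobis distances; see Definition 2.1.

For unknown location, M$_1$ no longer suffices, but it fails only for a few tuning constants. Under two further assumptions on $u$, and a condition on the sample which holds in general position, we bound the measure of these constants independently of the data. The bound is a multiple of the bound that Kent and Tyler obtained for their auxiliary parameter $\hat\lambda$.

The positive results come from eliminating the scatter matrix rather than the weights. What remains is a submodular function. The ingredients are known. Writing a concave loss as a minimum over weights is the half-quadratic device of Geman and Reynolds (1992). The logarithm of the determinant of a weighted sum of matrices is one of the examples of submodularity in Bach (2019). Our comparison lemma adapts an argument of Topkis (1978) to the matrix order, which is not a lattice order. To our knowledge these ideas have not been applied to (1.1).

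Section 2 treats known location and Section 3 unknown location. Examples are given in Section 4, and the proofs are collected in Section 5.

**2. Scatter-only problem.** Take $\boldsymbol\mu=0$, so that the objective function is

$$L_c(A)=c\operatorname{ave}\{\rho(s_i)\}+\log|A|,\qquad s_i=\mathbf y_i'A^{-1}\mathbf y_i,\quad A\in\mathscr P_p. \tag{2.1}$$

Let $P_n$ be the empirical distribution and put $S=\sum\mathbf y_i\mathbf y_i'$.

CONDITION D$(a)$. Every proper linear subspace $V\subset\mathbb R^p$ satisfies $P_n(V)<1-\{p-\dim(V)\}/a$.

Kent and Tyler (1991) proved that (2.1) has a minimum under D$(ca_0)$. We need a quantitative version. Let $\Delta$ be the smallest nonzero squared determinant formed from $p$ of the data vectors.

LEMMA 2.1. *Suppose that* D$(a)$ *holds and that $c\rho(s)\ge(a+\delta)\log(1+s)-C$ for all $s\geq0$, where $\delta>0$. Then* (2.1) *has a minimum, and $L_c(A)\le L_c(S)$ implies*

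$$\max_i\log(1+s_i)\le n\{c\rho(1)+C+\log(|S|/\Delta)\}/\delta. \tag{2.2}$$

Such $a$, $\delta$ and $C$ exist whenever D$(ca_0)$ holds.

DEFINITION 2.1. A *range bound* is an integer $R\ge1$ such that $\max_i s_i\le e^R$ whenever $L_c(A)\le L_c(S)$. The function $u$ is *tractable* if there is an algorithm with the following property. Given rational data and a rational $c$ satisfying D$(ca_0)$, a range bound $R$ and $\varepsilon>0$, it returns $A\in\mathscr P_p$ with $L_c(A)\le\min L_c+\varepsilon$, in time polynomial in the length of the input, $c$, $R$ and $1/\varepsilon$.

The dependence on $R$ matters only near the boundary of existence. For example, fix $a_1<a_0$, and suppose that $ca_1\ge p+1$, that $n\ge p$ and that every $p$ data vectors are independent. Then (2.2), with $a=p+\frac12$ and $\delta=\frac12$, gives a range bound polynomial in $c$ and the length of the input.

CONDITION C. For rational $s$, the values $\rho(s)$ and $u(s)$ can be computed to within $2^{-j}$ in time polynomial in $j$ and the length of $s$.

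THEOREM 2.1. *Under Conditions* M$_1$ *and* C, *the function $u$ is tractable. The running time depends on $u$ only polynomially through $u(0)$ and the cost of the evaluations in Condition* C.

The reason is easily seen when $\rho(s)=\min_{v\in\mathscr V}\{vs+h(v)\}$ for a finite set $\mathscr V$ of positive slopes. For $M\in\mathscr P_p$,

$$\operatorname{tr}(A^{-1}M)+\log|A|\ge p+\log|M|,\quad\text{with equality only for }A=M. \tag{2.3}$$

Interchanging the two minimizations gives $\min L_c=p+\min_{\mathbf w\in\mathscr V^n}F(\mathbf w)$, where

$$F(\mathbf w)=\log|M(\mathbf w)|+c\operatorname{ave}\{h(w_i)\},\qquad M(\mathbf w)=c\operatorname{ave}\{w_i\mathbf y_i\mathbf y_i'\}. \tag{2.4}$$

The second term is separable, and

$$\partial^2\log|M(\mathbf w)|/\partial w_i\,\partial w_j=-(c/n)^2\{\mathbf y_i'M(\mathbf w)^{-1}\mathbf y_j\}^2\le0. \tag{2.5}$$

Thus $F$ is submodular, and such functions can be minimized in polynomial time.

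The corresponding result under M$_2$ is a standard consequence of geodesic convexity. It is included to complete the classification, and it uses a growth condition.

CONDITION G. The function $u$ is locally Lipschitz, and $\psi(s)+s|\psi'(s)|\le K\{1+\rho(s)\}$ for some $K$ and almost all $s$.

THEOREM 2.2. *Under Conditions* M$_2$, C *and* G, *the function $u$ is tractable.*

The next theorem shows that there is no third tractable class.

THEOREM 2.3. *Let $u$ be continuous and satisfy neither* M$_1$ *nor* M$_2$. *There is an $\varepsilon_0>0$, depending only on $u$, such that it is NP-hard to find $A$ with $L_c(A)\le\min L_c+\varepsilon_0p$. This remains true when* D$(ca_0)$ *holds and $n$, $c$ and $R$ are $O(p)$.*

COROLLARY 2.1. *Assume Conditions* C *and* G *and that* P $\ne$ NP. *Then $u$ is tractable if and only if it satisfies* M$_1$ *or* M$_2$.

Theorem 2.1 is not explained by an absence of local minima. If $u$ is continuous and violates M$_2$, then for every $p$ there are data and a tuning constant for which (2.1) has at least $2^p-1$ local minima that are not global. This is shown after the proof of Theorem 2.3.

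Condition M$_1$ also orders the global minima. Write $A_1\le A_2$ if $A_2-A_1$ is positive semidefinite.

LEMMA 2.2. *Let the data span $\mathbb R^p$, and let $A_1$ and $A_2$ minimize* (2.1) *with $cu$ replaced by nonincreasing functions $u_1$ and $u_2$, respectively. If $u_1(s)<u_2(s)$ for all $s\geq0$, then $A_1\le A_2$.*

THEOREM 2.4. *Assume* M$_1$ *and* D$(c_0a_0)$.

(i) *The minimizer of* (2.1) *is unique for all but countably many $c\ge c_0$, and it is nondecreasing in $c$.*

(ii) *If $u$ is strictly decreasing and the data do not lie in the union of two proper subspaces, then for every $c\ge c_0$ the minimizers are totally ordered.*

**3. Location-scatter problem.** Put $\mathbf z_i=(\mathbf y_i',1)'$. For piecewise linear concave $\rho$, eliminating both $\boldsymbol\mu$ and $\Sigma$ from (1.1) gives $\min L_c=p+\min F^*(\mathbf w)$, where

$$F^*(\mathbf w)=\log|c\operatorname{ave}\{w_i\mathbf z_i\mathbf z_i'\}|-\log(c\operatorname{ave}\{w_i\})+c\operatorname{ave}\{h(w_i)\}. \tag{3.1}$$

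The location corresponding to $\mathbf w$ is the weighted mean. The middle term destroys submodularity, but it involves only one scalar, which suggests a Lagrange multiplier.

The multiplier is supplied by the embedding of Kent and Tyler (1991). Each $A\in\mathscr P_{p+1}$ has a unique representation

$$A=\begin{bmatrix}\Sigma+\lambda^{-1}\boldsymbol\mu\boldsymbol\mu'&\lambda^{-1}\boldsymbol\mu\\ \lambda^{-1}\boldsymbol\mu'&\lambda^{-1}\end{bmatrix}, \tag{3.2}$$

and then $|A|=|\Sigma|/\lambda$ and $\mathbf z_i'A^{-1}\mathbf z_i=\lambda+(\mathbf y_i-\boldsymbol\mu)'\Sigma^{-1}(\mathbf y_i-\boldsymbol\mu)$. Let $W(A)$ be the last diagonal entry of $A$. For $s<0$ set $u(s)=u(0)$ and $\rho(s)=u(0)s$. Now regard $\lambda>0$ as a free parameter, unrelated to $A$, and define

$$L_{c,\lambda}(A)=c\operatorname{ave}\{\rho(\mathbf z_i'A^{-1}\mathbf z_i-\lambda)\}+\log|A|+\log\lambda. \tag{3.3}$$

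Up to a constant this is a scatter-only objective function, and it inherits Condition M$_1$. It agrees with $L_c(\boldsymbol\mu,\Sigma)$ when $W(A)=1/\lambda$. Hence

$$\ell_c(\lambda)=\inf_A L_{c,\lambda}(A)\le\inf L_c. \tag{3.4}$$

DEFINITION 3.1. The tuning constant $c$ is *ordinary* for the sample if, for some $\lambda$, the function (3.3) has a unique minimizer $A$ and $W(A)=1/\lambda$. Otherwise $c$ is *exceptional*.

If $c$ is ordinary, then equality holds in (3.4) for that $\lambda$, and (1.1) has a unique global minimizer, which is read from (3.2).

CONDITION D$^*(a)$. Every proper affine subspace $H\subset\mathbb R^p$ satisfies $P_n(H)<1-\{p-\dim(H)\}/a$.

This holds for every $a>p+1$ if $n\ge p+1$ and the data are in general position [Kent and Tyler (1991), Lemma 3.1].

CONDITION L. (i) Condition M$_1$ holds.

(ii) For some $b,m>0$, $(s+b)u(s)\ge m$ for all $s\ge0$.

(iii) For some $s_0>0$, $\log u$ is Lipschitz on $[0,s_0)$ with constant $k$.

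For $c_0m>p$, put

$$\kappa=k+1/s_0,\qquad\lambda_u=b/(c_0m-p). \tag{3.5}$$

The *logarithmic measure* of a set of tuning constants is its outer measure under $dc/c$.

THEOREM 3.1. *Assume Conditions* L *and* D$^*(a)$, *where $c_0m\ge a>p+1$. Then the exceptional values $c>c_0$ have logarithmic measure at most $\kappa\lambda_u$. For all other $c>c_0$ the global minimizer of* (1.1) *is unique.*

For $c_0=2p/m$ the bound is $\kappa b/p$, whatever the sample size and the configuration of the data. The number $\lambda_u$ is the bound for $\hat\lambda$ that underlies (3.8) of Kent and Tyler (1991). Their Theorem 3.3 gives a unique stationary point provided that $(s+\lambda_u)u(s)$ is strictly increasing. Theorem 3.1 concerns the global minimum, and it does not even require M$_2$.

There is a computational counterpart.

THEOREM 3.2. *Assume Conditions* L, C *and* D$^*(a)$, *where $a>p+1$ and $c_0m\ge a+1$. There is an algorithm which, given rational data, rational $c_0\le c\le c_1$ and $0<\varepsilon\le1$, returns a pair $(\boldsymbol\mu,\Sigma)$ and a number $\underline L\le\min L_c$ in time polynomial in the length of the input, $c_1$ and $1/\varepsilon$. Its output satisfies*

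$$L_c(\boldsymbol\mu,\Sigma)\le\underline L+\varepsilon \tag{3.6}$$

*for all $c\in[c_0,c_1]$ outside a finite union of intervals of logarithmic measure at most $7\kappa\lambda_u$.*

The intervals depend on the data and on $c_0$, $c_1$ and $\varepsilon$. They need not be known, since (3.6) can be checked and certifies the answer. Unless P $=$ NP, they cannot be eliminated.

THEOREM 3.3. *Let $u(s)=2$ for $s<1$ and $u(s)=1$ for $s\ge1$, so that Conditions* C *and* L *hold with $b=m=2$. It is NP-hard to minimize* (1.1) *to within $(p+1)^{-9}$, even when* D$^*(p+2)$ *holds and $(p+3)/2\le c\le p$.*

**4. Examples.** Consider first the rational weight functions

$$u_1(s)=\frac1{s+1},\qquad u_2(s)=\frac{s+3}{(s+1)^2},\qquad u_3(s)=\frac{s+1}{s^2+1}.$$

Each has bounded $\psi$ and $a_0=1$, and each satisfies C and G. The first satisfies both monotonicity conditions. With $c=\nu+p$ it gives the multivariate $t$ estimate, up to a scale factor. The second satisfies M$_1$ only, and so is tractable. Theorem 3.1 applies to it with $b=m=1$, $k=5/3$ and arbitrary $s_0$, and gives the bound $5/\{3(c_0-p)\}$. The third satisfies neither condition, and its scatter-only problem is NP-hard.

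Next consider maximum likelihood for a known scale mixture of normal distributions. Here $c=1$ and $\exp(-\rho/2)$ is a Laplace transform, so that M$_1$ always holds. Condition M$_2$ may well fail. For the contaminated normal model $(1-\pi)N(0,A)+\pi N(0,\tau A)$, with known $0<\pi\le\frac12$ and $\tau>1$,

$$u(s)=1-(1-\tau^{-1})\gamma(s),\qquad\frac{\gamma(s)}{1-\gamma(s)}=\frac{\pi}{1-\pi}\,\tau^{-p/2}e^{(1-1/\tau)s/2}.$$

Evaluating $\psi'$ where $\gamma=\frac12$ shows that M$_2$ fails if

$$p\log\tau+2\log\{(1-\pi)/\pi\}>4(\tau+1)/(\tau-1).$$

For $\pi=0.1$ and $\tau=9$ this happens in every dimension. However, $u(0)\le1$ and $\rho(s)\ge s/\tau$, and any spanning sample satisfies D$(n+1)$. By Lemma 2.1 and Theorem 2.1, for fixed rational $\pi$ and $\tau$ the log-likelihood of any spanning sample can be globally maximized to within $\varepsilon$ in time polynomial in the length of the input and $1/\varepsilon$.

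Two-level weights show that Theorem 3.1 is sharp. Let $u(s)=K>1$ for $s<1$ and $u(s)=1$ otherwise. Then $\kappa=1$, and taking $m=b\to\infty$ gives the bound $1/c_0$. Let the data be $n=p+1$ affinely independent points. In (3.1) we have $\mathscr V=\{1,K\}$ and $h(v)=K-v$. If $j$ of the weights equal $K$, then

$$F^*=\text{const}+j\{\log K-c(K-1)/n\}-\log\{n+(K-1)j\}.$$

Neither $j=0$ nor $j=n$ is optimal when

$$-\log\Big(1-\frac{K-1}{nK}\Big)<\log K-\frac{c(K-1)}n<\log\Big(1+\frac{K-1}n\Big).$$

Permuting an optimal $\mathbf w$ then gives global minima with different locations. As $n\to\infty$ these values of $c$ form an interval of length $1-1/K+o(1)$ whose left endpoint $c_0$ tends to infinity. Its logarithmic measure is $\{1-1/K+o(1)\}/c_0$, which is of order $1/p$. Since $K$ is arbitrary, the bound $\kappa\lambda_u$ cannot be multiplied by any constant less than 1.

Some limitations should be noted. The algorithms establish polynomial complexity, and we make no claim about their practical speed. Bounded losses are excluded by (1.2). The location-scatter $t$ estimates with $\nu<1$ lie outside Section 3, since their sill is less than $p+1$, and we do not know their complexity.

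**5. Proofs.**

PROOF OF LEMMA 2.1. Order the data so that $s_1\le\dots\le s_n$. Let $i_j$ be the first index at which the span of $\mathbf y_1,\mathbf y_2,\dots$ reaches dimension $j$. By D$(a)$, $i_j-1<n\{1-(p-j+1)/a\}$. Hence the step function $\log(1+s_{\lceil nx\rceil})$, $0<x\le1$, is at least $\log(1+s_{i_j})$ on the interval

$$1-(p-j+1)/a<x\le1-(p-j)/a.$$

These $p$ intervals are disjoint. Integrating, and applying Hadamard's inequality to the matrix $(\mathbf y_{i_j}'A^{-1}\mathbf y_{i_l})$, gives

$$a\operatorname{ave}\{\log(1+s_i)\}\ge\sum_j\log s_{i_j}\ge\log\Delta-\log|A|.$$

Thus $L_c(A)\ge\log\Delta-C+\delta\operatorname{ave}\{\log(1+s_i)\}$. Since $\mathbf y_i'S^{-1}\mathbf y_i\le1$, we also have $L_c(S)\le c\rho(1)+\log|S|$, and (2.2) follows.

Let $R$ be any range bound and let $L_c(A)\le L_c(S)$. Then

$$\operatorname{tr}(A^{-1}S)\le ne^R,\qquad|A^{-1}S|\ge e^{-c\rho(1)}. \tag{5.1}$$

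So this level set is compact and a minimum exists. For later use, (5.1) also shows that on the level set

$$c\operatorname{ave}\{\rho(s_i)\}\le Q,\qquad L_c(S)-L_c(A)\le Q, \tag{5.2}$$

where $Q=c\rho(1)+p(R+\log n)$. □

PROOF OF THEOREM 2.1. We use the following known result. Suppose that a rational-valued function on $\{1,\dots,J\}^n$ has nonpositive mixed second differences in every pair of distinct coordinates, or equivalently is submodular [Topkis (1978)]. Then it can be minimized exactly with a number of evaluations and operations polynomial in $n$, $J$ and the length of its values. This is submodular minimization over a ring family; see Schrijver (2000) and Bach (2019).

*Step 1.* For a small rational $\eta>0$, let $t_0=0$ and $t_j=\eta(1+\eta)^{j-1}$, continuing until $t_j\ge e^R$. By concavity, the line $\rho(t_j)+u(t_j)(s-t_j)$ lies above $\rho$. On $[t_j,t_{j+1}]$ it exceeds $\rho(s)$ by at most $\eta u(0)$ if $j=0$, and by at most $\eta t_ju(t_j)\le\eta\rho(s)$ if $j\ge1$.

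Round the slopes and intercepts upwards to positive rationals, with errors at most $\eta e^{-R}$ and $\eta$. The lower envelope of the resulting lines has the form $\tilde\rho(s)=\min_{v\in\mathscr V}\{vs+h(v)\}$. It satisfies $\tilde\rho\ge\rho$ everywhere, and

$$\tilde\rho(s)\le(1+\eta)\rho(s)+\eta\{u(0)+2\},\qquad0\le s\le e^R.$$

Let $\tilde L_c$ be the corresponding objective function. By (5.2),

$$\min\tilde L_c\le\min L_c+\eta\{Q+cu(0)+2c\}.$$

Choose $\eta$ so that the last term is at most $\varepsilon/2$. Since $\rho(1)\le u(0)$, both $1/\eta$ and the number $J$ of slopes can be taken polynomially bounded.

*Step 2.* List the slopes in increasing order and identify $\mathbf w\in\mathscr V^n$ with its vector of indices $\mathbf x\in\{1,\dots,J\}^n$. By (2.5), the function $F$ in (2.4) has nonpositive mixed differences. Its values are irrational, so consider $F-\theta(\sum x_i)^2$, whose mixed differences are at most $-2\theta$. If this function is evaluated by a fixed rational routine with error at most $\theta/2$, the result is still submodular and can be minimized exactly.

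The minimizer satisfies $F(\mathbf w)\le\min F+\theta(n^2J^2+1)$. Choose $\theta$ so that the last term is at most $\varepsilon/2$. Then

$$L_c\{M(\mathbf w)\}\le\tilde L_c\{M(\mathbf w)\}\le p+F(\mathbf w)\le\min L_c+\varepsilon.\qquad\square$$

PROOF OF THEOREM 2.2. This is the usual analysis of geodesic gradient descent; compare Zhang and Sra (2016). Let $A=GG'$ satisfy $L_c(A)\le L_c(S)$. Consider the unit speed geodesic $A_t=Ge^{-tX}G'$, where $X$ is symmetric and $\operatorname{tr}X^2=1$.

For $\mathbf y_i\ne0$, the function $\log(\mathbf y_i'A_t^{-1}\mathbf y_i)$ has first derivative in $[-1,1]$ and second derivative in $[0,1]$. By M$_2$, the function $\rho(e^x)$ is convex and nondecreasing. Condition G therefore shows that $N(t)=c\operatorname{ave}\{1+\rho(\mathbf y_i'A_t^{-1}\mathbf y_i)\}$ satisfies $|N'|\le KN$ and $0\le N''\le KN$. Also $\log|A_t|$ is linear in $t$, and $N(0)\le c+Q$. Hence $L_c(A_t)$ is convex, and for $|t|\le1$ its first two derivatives are bounded by $\beta=Ke^K(c+Q)+p$.

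Let $g$ be the steepest slope at $A$. A step of length $g/\beta$ lowers $L_c$ by at least $g^2/(2\beta)$. By (5.1) the level set has polynomially bounded geodesic diameter $d$, and convexity gives $L_c(A)-\min L_c\le dg$. So each step gains at least $\varepsilon^2/(2\beta d^2)$ until the accuracy $\varepsilon$ is reached. Starting from $S$, the total gain is at most $Q$.

By (5.1), the logarithms of the eigenvalues of the iterates are polynomially bounded. Polynomially many digits therefore suffice to retain half of each gain. □

PROOF OF THEOREM 2.3. There is a $\zeta>0$ for which it is NP-hard to find, in a 3-regular graph, a cut with at least $1-6\zeta$ times the maximum number of edges [Alimonti and Kann (2000)]. We reduce from this problem. The failure of M$_2$ provides a variable with two stable states, and the failure of M$_1$ makes neighboring variables prefer different states. All choices in Steps 1–3 depend only on $u$ and $\zeta$.

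It is convenient to give the data points positive masses. If the masses are rational, repeat each point in proportion to its mass and let $c$ be the total mass. Then "$c$ ave" is the sum weighted by the masses. Write $B=A^{-1}$ and $x_j=\log B_{jj}$. Points $t_l^{1/2}\mathbf e_j$ with masses $m_l$ contribute $h(x_j)$ to (2.1), where

$$h(x)=\sum_l m_l\,\rho(t_le^x),\qquad m_l,t_l>0.$$

Call such a finite sum an *axis function*, of mass $\sum m_l$. For a positive definite matrix $B$ of any order, put $H(B)=\sum_j\log B_{jj}-\log|B|$. This is nonnegative and vanishes only when $B$ is diagonal.

*Step 1.* Let $f(x)=\rho(e^x)$. Since M$_2$ fails, there are $\xi_1<\xi_2$ with $f'(\xi_1)>f'(\xi_2)$. Let $\beta_0=1+\sup_{x\le\xi_2}f'(x)$ and choose $m_0$ with $m_0a_0>\beta_0$. For small $t$, the axis function $h(x)=f(x)+m_0\rho(te^x)$ satisfies $h'(\xi_1)>h'(\xi_2)$ and $h'<\beta_0$ on $(-\infty,\xi_2]$.

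For $0<\beta\le\beta_0$, the function $h(x)-\beta x$ tends to $\infty$ as $|x|\to\infty$. Let $Z_\beta$ be its compact set of minimizers, on which $h'=\beta$. These sets move to the right as $\beta$ increases, and their graph is closed. The set $Z_{\beta_0}$ lies to the right of $\xi_2$. For small $\beta$ the set $Z_\beta$ lies to the left of $\xi_1$, because $h$ is positive and nondecreasing with $h(-\infty)=0$.

If every $Z_\beta$ were an interval, these sets would cover $[\xi_1,\xi_2]$, and $h'$ would be nondecreasing there. So some $Z_\beta$ is not an interval. On the other hand, all but countably many are single points. Dividing $h$ by a value of $\beta$ of each kind gives axis functions $h_1$ and $h_2$, both of mass greater than $1/a_0$, such that:

(a) the set $Z$ of minimizers of $h_1(x)-x$ contains two points $\omega_0<\omega_1$ and no point between them;

(b) $h_2(x)-x$ has a unique minimizer $\omega_*$.

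*Step 2.* Since M$_1$ fails, $\rho$ has a positive second difference on a compact subinterval of $(0,\infty)$. A second difference with step $d$ is a positive combination of second differences with step $d/2$. Hence there are $s,d>0$, with $d/s$ as small as we please, such that

$$J=\tfrac12\{\rho(s-d)+\rho(s+d)\}-\rho(s)>0.$$

For $d/s$ small enough we can define $\alpha,\gamma>0$ by

$$\alpha^2(e^{\omega_1}-e^{\omega_0})=d,\qquad\alpha^2(e^{\omega_0}+e^{\omega_1})+\gamma^2e^{\omega_*}=s.$$

Put $\mathbf v=(\alpha,\alpha,\gamma)'$ and $q(x,x')=\rho\{\alpha^2(e^x+e^{x'})+\gamma^2e^{\omega_*}\}$.

Let $I_0=[\min Z,\omega_0]$ and $I_1=[\omega_1,\max Z]$. As $t\to0$, the axis function $\phi(x)=\rho(te^x)/t$ and its derivative converge to $u(0)e^x$ uniformly on compact sets. Fix $t$ so small that $\phi'<\sigma$ on $I_0$ and $\phi'>\sigma$ on $I_1$, where $\sigma$ is the slope of the chord of $\phi$ over $[\omega_0,\omega_1]$. Let

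$$\tau=\frac{\rho(s+d)-\rho(s-d)}{2(\omega_1-\omega_0)},\qquad \pi(x,x')=q(x,x')+T\{\phi(x)+\phi(x')\}-(T\sigma+\tau)(x+x').$$

Fix $T$ so large that, on $(I_0\cup I_1)^2$, the function $\pi$ is decreasing in each variable on $I_0$ and increasing on $I_1$. Its minimum over $I_i\times I_j$ is then attained at $(\omega_i,\omega_j)$. By construction,

$$\pi(\omega_0,\omega_0)=\pi(\omega_1,\omega_1)=\pi(\omega_0,\omega_1)+J. \tag{5.3}$$

*Step 3.* For small $\theta>0$, the function $h_\theta=\{1-3\theta(T\sigma+\tau)\}h_1+3\theta T\phi$ is an axis function of mass greater than $1/a_0$. For $C\in\mathscr P_3$ with diagonal $(e^x,e^{x'},e^{x''})$, define

$$E_\theta(C)=\tfrac13\{h_\theta(x)-x+h_\theta(x')-x'\}+h_2(x'')-x''+\theta\rho(\mathbf v'C\mathbf v)+\tfrac15H(C).$$

Write this as $E_\theta=E_0+\theta\Pi$, where $E_0$ and $\Pi$ are continuous and do not depend on $\theta$. The minimizers of $E_0$ are the diagonal matrices with $x,x'\in Z$ and $x''=\omega_*$. On this set $\Pi$ differs from $\pi(x,x')$ by a constant, since $h_1(x)-x$ is constant on $Z$.

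Fix a rational $r$ with $\omega_0<\log r<\omega_1$. For $i,j\in\{0,1\}$, let $\mathscr C_{ij}$ be the region in which $C_{11}\le r$ or $C_{11}\ge r$ according as $i=0$ or $1$, and likewise for $C_{22}$ and $j$. Let $C^{ij}=\operatorname{diag}(e^{\omega_i},e^{\omega_j},e^{\omega_*})$.

Because the masses exceed $1/a_0$, both $h_\theta(x)-x$ and $h_2(x)-x$ are bounded below by $\delta|x|-\text{const}$ for some $\delta>0$. The bound is uniform for small $\theta$ and under small changes of the points and masses. Moreover $H(C)\to\infty$ as the correlation matrix of $C$ approaches singularity. So the minimizers $C_\theta$ of $E_\theta$ on $\mathscr C_{ij}$ stay in a compact set, and their limit points as $\theta\to0$ minimize $E_0$. Since $E_\theta(C_\theta)\ge\min E_0+\theta\Pi(C_\theta)$, Step 2 gives

$$\min_{\mathscr C_{ij}}E_\theta=E_\theta(C^{ij})+o(\theta).$$

Fix a small rational $\theta$. Then replace all points and masses by sufficiently close rational ones, keeping the notation. The four minima vary continuously, by the same compactness. In view of (5.3), there is a constant $e_0$ such that

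$$\min_{\mathscr C_{ij}}E_\theta\ \text{ and }\ E_\theta(C^{ij})\ \text{ both lie within }\zeta\theta J\text{ of }\ e_0-\theta J\,1\{i\ne j\}. \tag{5.4}$$

*Step 4.* Given a 3-regular graph with $N$ edges, take one coordinate for each vertex and each edge, so that $p=5N/3$. Place the points of $h_\theta$ on each vertex axis and those of $h_2$ on each edge axis. For each edge $e=\{i,j\}$, add a point of mass $\theta$ with entries $\mathbf v$ in positions $(i,j,e)$ and zeros elsewhere. Let $B_e$ be the principal submatrix of $B$ in these positions.

Each edge meets at most four others, so the edges can be split into five matchings. Within a matching the blocks $B_e$ are disjoint, and Fischer's inequality gives $H(B)\ge\sum H(B_e)$. Averaging over the matchings and using $\log|A|=H(B)-\sum x_j$, we obtain

$$L_c(A)\ge\sum_eE_\theta(B_e),\quad\text{with equality when $B$ is diagonal}. \tag{5.5}$$

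Let $N^*\ge N/2$ be the size of a maximum cut. Let $N(A)$ be the size of the cut obtained by comparing the vertex entries $B_{jj}$ with $r$. By (5.4) and (5.5),

$$\min L_c\le Ne_0-\theta J(N^*-\zeta N),\qquad L_c(A)\ge Ne_0-\theta J\{N(A)+\zeta N\}.$$

Take $\varepsilon_0=3\zeta\theta J/5$. If $L_c(A)\le\min L_c+\varepsilon_0p$, then $N(A)\ge N^*-3\zeta N\ge(1-6\zeta)N^*$, as required.

It remains to check the side conditions. The masses come from a fixed finite set, so $n$ and $c$ are $O(p)$. A subspace $V$ fails to contain at least $p-\dim(V)$ of the axes, and each axis carries mass greater than $1/a_0$. This gives D$(ca_0)$. Finally, $L_c(S)\le O(p)$ and $L_c(A)\ge\delta\sum|x_j|-O(p)$, so a constant multiple of $p$ is a range bound. □

To obtain the local minima mentioned after Corollary 2.1, note that Step 1 uses only the failure of M$_2$. Place the points of $(1+\eta)h_1$ on every axis, so that

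$$L_c(A)=\sum_j\{h_1(x_j)-x_j+\eta h_1(x_j)\}+H(B).$$

For small $\eta>0$, each summand has a local minimum on either side of $(\omega_0+\omega_1)/2$, and the one on the right is higher. This gives $2^p-1$ local minima that are not global.

PROOF OF LEMMA 2.2. After a linear transformation of the data, $A_1$ and $A_2$ are diagonal. Let $A_\vee$ and $A_\wedge$ be their entrywise maximum and minimum. Then

$$|A_\vee||A_\wedge|=|A_1||A_2|,\qquad A_\wedge^{-1}-A_1^{-1}=A_2^{-1}-A_\vee^{-1}=D\ge0.$$

Put $d_i=\mathbf y_i'D\mathbf y_i$, $s_i=\mathbf y_i'A_1^{-1}\mathbf y_i$ and $t_i=\mathbf y_i'A_\vee^{-1}\mathbf y_i\le s_i$. If $L^{(1)}$ and $L^{(2)}$ are the two objective functions, then

$$\begin{aligned}0&\le L^{(1)}(A_\wedge)-L^{(1)}(A_1)+L^{(2)}(A_\vee)-L^{(2)}(A_2)\\&=\operatorname{ave}\int_0^{d_i}\{u_1(s_i+x)-u_2(t_i+x)\}\,dx.\end{aligned} \tag{5.6}$$

The integrands are negative, so every $d_i$ is zero. Since the data span $\mathbb R^p$, it follows that $D=0$, that is, $A_1\le A_2$. □

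PROOF OF THEOREM 2.4. (i) By M$_1$ and (1.2), $u$ is positive, so Lemma 2.2 orders the minimizers belonging to different values of $c$. If the minimizer at $c$ is not unique, then there are a rational vector $\mathbf v$, a rational $r$ and minimizers with $\mathbf v'A_1\mathbf v<r<\mathbf v'A_2\mathbf v$. Each pair $(\mathbf v,r)$ can arise from at most one $c$.

(ii) Apply (5.6) with $u_1=u_2=cu$. For each $i$, either $d_i=0$ or $t_i=s_i$. So the data lie in the union of the null spaces of $D$ and $A_1^{-1}-A_\vee^{-1}$. One of these matrices must vanish, and hence $A_1\le A_2$ or $A_2\le A_1$. □

PROOF OF THEOREM 3.1. The vectors $\mathbf z_i$ satisfy D$(a)$ in $\mathbb R^{p+1}$. The loss $\rho_\lambda(q)=\rho(q-\lambda)+\lambda u(0)$ is concave, and

$$m\log(1+q/b)\le\rho(q)\le\rho_\lambda(q)\le u(0)q,\qquad q\geq0. \tag{5.7}$$

By Lemma 2.1, the function (3.3) has a minimum for all $c\ge c_0$ and $\lambda>0$. Let $\mathscr A(c,\lambda)$ be its set of minimizers. All tuning constants below are at least $c_0$.

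*Step 1.* We show that, for $A\in\mathscr A(c,\lambda)$ and $\tilde A\in\mathscr A(\tilde c,\tilde\lambda)$,

$$\log(\tilde c/c)>\kappa(\lambda-\tilde\lambda)_+\quad\text{implies}\quad A\le\tilde A. \tag{5.8}$$

If $\tilde\lambda\ge\lambda$, this is immediate from Lemma 2.2. Otherwise put $d=\lambda-\tilde\lambda$ and $t=1+d/s_0$. The matrix $tA$ is a minimizer for the weight function $ct\,u(tq-\lambda)$, and

$$tq-\lambda=q-\tilde\lambda+d(q/s_0-1).$$

If $q\ge s_0$, then $u(tq-\lambda)\le u(q-\tilde\lambda)$. If $0\le q<s_0$, the two arguments are less than $s_0$ and differ by at most $d$, so that $u(tq-\lambda)\le e^{kd}u(q-\tilde\lambda)$. In both cases

$$ct\,u(tq-\lambda)\le ce^{\kappa d}u(q-\tilde\lambda)<\tilde c\,u(q-\tilde\lambda).$$

Lemma 2.2 gives $A\le tA\le\tilde A$.

*Step 2.* For any $A\in\mathscr P_{p+1}$, put

$$q_i=\mathbf z_i'A^{-1}\mathbf z_i,\quad w_i=cu(q_i-\lambda),\quad\bar w=\operatorname{ave}\{w_i\},\quad A^+=\operatorname{ave}\{w_i\mathbf z_i\mathbf z_i'\}.$$

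Bounding $\rho$ by its tangents at the points $q_i-\lambda$ and using (2.3) gives, for all $\tilde\lambda>0$,

$$L_{c,\tilde\lambda}(A^+)\le L_{c,\lambda}(A)-\bar w(\tilde\lambda-\lambda)+\log(\tilde\lambda/\lambda), \tag{5.9}$$

with strict inequality unless $A^+=A$. In particular, if $A\in\mathscr A(c,\lambda)$, then $A=A^+$ and $W(A)=\bar w$, and $1/\lambda-W(A)$ is a supergradient of $\ell_c$ at $\lambda$. The function $\ell_c$ is strictly concave, being $\log\lambda$ plus an infimum of concave functions.

Since $\bar w\le cu(0)$, this supergradient is positive for $\lambda<1/\{cu(0)\}$. Suppose that it is nonnegative. Then $q_i\ge1/\bar w\ge\lambda$ by (3.2), and Condition L(ii) gives

$$p+1=\operatorname{tr}(A^{-1}A^+)=\operatorname{ave}\{w_iq_i\}\ge cm-(b-\lambda)\bar w.$$

As $cm>p+1$, this forces $b>\lambda$. Replacing $\bar w$ by its upper bound $1/\lambda$ then gives $\lambda\le b/(cm-p)$. Consequently $\ell_c$ has a unique maximizer $\lambda(c)$, and

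$$1/\{cu(0)\}\le\lambda(c)\le\lambda_u. \tag{5.10}$$

Every $A\in\mathscr A(c,\lambda)$ has $W(A)<1/\lambda$ if $\lambda<\lambda(c)$, and $W(A)>1/\lambda$ if $\lambda>\lambda(c)$. Together with (5.8), this shows that $\lambda(c)$ is nonincreasing. Applying (5.8) with $\tilde\lambda$ tending to $\lambda(\tilde c)$ from below, and then with the roles reversed and $\tilde\lambda$ tending to $\lambda(\tilde c)$ from above, we find that for $A\in\mathscr A(c,\lambda)$,

$$\begin{aligned}W(A)&\le1/\lambda(\tilde c)&&\text{if }\log(\tilde c/c)>\kappa\{\lambda-\lambda(\tilde c)\}_+,\\ W(A)&\ge1/\lambda(\tilde c)&&\text{if }\log(c/\tilde c)>\kappa\{\lambda(\tilde c)-\lambda\}_+.\end{aligned} \tag{5.11}$$

*Step 3.* The monotone function $\Lambda(x)=\lambda(e^x)$ is differentiable almost everywhere, and $\int|\Lambda'|\le\lambda_u$. Let $\mathscr G$ be the set of $c>c_0$ at which $\Lambda'(\log c)$ exists and $|\Lambda'(\log c)|<1/\kappa$. By Markov's inequality, its complement in $(c_0,\infty)$ has logarithmic measure at most $\kappa\lambda_u$.

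Let $c\in\mathscr G$ and $\lambda=\lambda(c)$. The first condition in (5.11) holds for all $\tilde c$ slightly greater than $c$, and the second for all $\tilde c$ slightly less. Letting $\tilde c\to c$ shows that $W(A)=1/\lambda(c)$ for every $A\in\mathscr A\{c,\lambda(c)\}$.

Finally, fix a rational vector $\mathbf v$ and a rational $r$. Consider those $c\in\mathscr G$ for which $\mathscr A\{c,\lambda(c)\}$ contains matrices with $\mathbf v'A_1\mathbf v<r<\mathbf v'A_2\mathbf v$. By (5.8), for $\tilde c$ slightly greater than such a $c$, every member of $\mathscr A\{\tilde c,\lambda(\tilde c)\}$ dominates $A_2$. So these values of $c$ are isolated from the right, and they form a countable set. Hence all but countably many $c\in\mathscr G$ are ordinary. □

PROOF OF THEOREM 3.2. Keep the preceding notation. Put $l=1/\{c_1u(0)\}$, so that $l\le\lambda(c)\le\lambda_u$. Choose a rational $\omega$ between $\varepsilon l^2/(80\lambda_u)$ and $\varepsilon l^2/(40\lambda_u)$. Then $\omega\le\varepsilon l/40$, and $1/\omega$ is polynomially bounded because $\lambda_u<b$.

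*Step 1.* Let $\lambda$ run over a rational grid of spacing $\omega/4$ covering $[l,\lambda_u]$. For each $\lambda$, use Theorem 2.1 to find $A$ with

$$L_{c,\lambda}(A)\le\ell_c(\lambda)+\omega^2/l^2.$$

A polynomial range bound is provided by (5.7) and Lemma 2.1 with $\delta=1$. By (3.4), the number $L_{c,\lambda}(A)-\omega^2/l^2$ is a lower bound for $\min L_c$. Read $(\boldsymbol\mu,\Sigma)$ from $A^+$ by (3.2). Taking $\tilde\lambda=1/\bar w$ in (5.9) gives

$$L_c(\boldsymbol\mu,\Sigma)\le L_{c,\lambda}(A)+\lambda\bar w-1-\log(\lambda\bar w). \tag{5.12}$$

The algorithm returns the best pair and the best lower bound found on the grid.

*Step 2.* Let $\eta=2\kappa\omega$ and $x_j=\log c_0+j\eta$. Call the cell $[x_j,x_{j+1}]$ bad if $j=0$ or if $\Lambda(x_{j-1})-\Lambda(x_{j+2})>\omega$. These differences sum to at most $3\lambda_u$. So there are finitely many bad cells, of total length at most $\eta(1+3\lambda_u/\omega)\le7\kappa\lambda_u$.

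Suppose that $\log c$ lies in a cell $[x_j,x_{j+1}]$ which is not bad, and let $|\lambda-\lambda(c)|<\omega$. Apply (5.11) with $\log\tilde c=x_{j+2}$ and with $\log\tilde c=x_{j-1}$. For every exact minimizer, $W$ lies between $1/\{\lambda(c)+\omega\}$ and $1/\{\lambda(c)-\omega\}$, as does $1/\lambda$. Hence $|1/\lambda-W|\le3\omega/l^2$, and $\ell_c$ is Lipschitz with this constant on $|\lambda-\lambda(c)|<\omega$.

*Step 3.* Now let $\lambda$ be a grid point within $\omega/4$ of $\lambda(c)$, and let $A$ be the matrix computed for it. By (5.9),

$$\ell_c(\lambda\pm\omega/2)\le\ell_c(\lambda)+\omega^2/l^2\pm(1/\lambda-\bar w)\,\omega/2.$$

By Step 2 the left side is at least $\ell_c(\lambda)-3\omega^2/(2l^2)$. Therefore $|1/\lambda-\bar w|\le5\omega/l^2$. Since $\lambda\le2\lambda_u$, this gives $|\lambda\bar w-1|\le\varepsilon/4$. By (5.12), the upper and lower bounds at this grid point differ by less than $\varepsilon/2$. The remaining $\varepsilon/2$ allows the weights and bounds to be rounded to polynomially many digits. □

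PROOF OF THEOREM 3.3. It is NP-hard to compute the least number of edges between two equal halves of a 3-regular graph [Bui, Chaudhuri, Leighton and Sipser (1987)]. Let the graph have $N$ vertices, with $N$ large, and adjacency matrix $G$.

Take $p=N-1$ and use barycentric coordinates for the standard simplex. This replaces the $\mathbf z_i$ by their images under a linear map of determinant 1. Give each vertex $\mathbf e_i$ mass $\alpha$, and give the midpoint $(\mathbf e_i+\mathbf e_j)/2$ mass $\theta=N^{-4}$ whenever $\{i,j\}$ is an edge. Here $\alpha$ is a multiple of $N^{-3}$ with

$$|\log2-\alpha-2/(3N)|\le N^{-3}.$$

Then $n=O(N^5)$ and $c=N\alpha+3N\theta/2$. An affine subspace of dimension $r$ misses at least $p-r$ vertices, and $c/\alpha<p+2$. So D$^*(p+2)$ holds, and $c$ lies in the stated range.

Use (3.1) with $\mathscr V=\{1,2\}$ and $h(v)=2-v$. Raising the weight of a midpoint from 1 to 2 changes $F^*$ by at most $\theta/(2\alpha)-\theta<0$. Hence all midpoints have weight 2 at a minimum. The matrix in (3.1) is then $D+\theta G/2$, where $D=\operatorname{diag}(\alpha w_i+3\theta/2)$. Since $G$ has zero diagonal and norm 3,

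$$\log|D+\theta G/2|=\log|D|-\frac{\theta^2}{4\alpha^2}\sum_{\text{edges}}\frac1{w_iw_j}+O(N\theta^3).$$

Also $1/(w_iw_j)=\frac12(w_i^{-2}+w_j^{-2})-\frac18\,1\{w_i\ne w_j\}$. Let $t$ be the number of vertices of weight 2, and let $N(\mathbf w)$ be the number of edges joining vertices of different weights. As the graph is regular,

$$F^*(\mathbf w)=\Psi(t)+\frac{\theta^2}{32\alpha^2}N(\mathbf w)+O(N\theta^3),$$

where $\Psi$ is an explicit function which depends on the graph only through $N$, and

$$\Psi(t)=\text{const}+t(\log2-\alpha)-\log(N+t)+O(N^{-3}).$$

Put $d=t-N/2$. The inequality $x-\log(1+x)\ge x^2/4$ for $|x|\le\frac13$, applied at $x=2d/(3N)$, gives

$$\Psi(t)-\Psi(N/2)\ge\frac{d^2}{9N^2}-O\Big(\frac{1+|d|}{N^3}\Big).$$

So every minimizer has $t=N/2$. If $N_*$ is the size of a minimum bisection, then

$$\min L_c=p+\Psi(N/2)+N^{-8}\{N_*+o(1)\}/(32\alpha^2).$$

Thus the value of $\min L_c$ to within $N^{-9}$ determines $N_*$. □
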